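# The Finite Level in the Conditional Fisher-Information Central Limit Theorem under Log-Concavity: A Planar Obstruction and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. summands in $\mathbb R^d$, each observed with a random state, whose conditional laws have log-concave densities and finite averaged covariance. Ye and Yao proved that the averaged conditional Fisher information $\mathcal I_n$ of the whitened sum tends to $d$ exactly when it is finite at some convolution level. We determine how closely the conditional covariances locate the first such level. Let $\mathcal G_n\le\mathcal I_n$ be the averaged Cramér–Rao bound. On the line, $\mathcal I_n\le c\,\mathcal G_n$ for all $n\ge3$, with a universal constant. For every $d\ge2$ and $n\ge3$, we construct a model of uniform distributions on bounded boxes with $\mathcal G_n<\infty$ and $\mathcal I_n=\infty$. This example is extremal: in every dimension and for every $n\ge2$, finiteness of $\mathcal G_n$ implies finiteness of $\mathcal I_{n+1}$. We thereby obtain all possible pairs of first finite levels. In the example, the low-SNR mutual-information slope of a fixed finite constellation with identity covariance is infinite, although it is finite for Gaussian noise with the same conditional covariances.

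## I. Introduction

Central limit theorems in Fisher information require an initial regularity condition. For i.i.d. real summands with finite variance, Johnson and Barron [2] showed that it suffices for one normalized sum to have finite Fisher information. For log-concave summands the third sum always qualifies, by a theorem of Bobkov, Chistyakov, and Götze [3]. The uniform distribution shows that the second need not.

We ask for the corresponding level when the summands are observed with random states. Let $(\xi_i,\eta_i)$ be independent copies of $(\xi,\eta)$, where $\xi\in\mathbb R^d$. Put $\Sigma=\mathbb E\operatorname{Cov}(\xi\mid\eta)$ and

$$
X_i=\Sigma^{-1/2}\bigl(\xi_i-\mathbb E[\xi_i\mid\eta_i]\bigr),\qquad
W_n=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad
\boldsymbol\eta_n=(\eta_1,\dots,\eta_n).
\tag{1.1}
$$

Entropic limit theorems in the scalar case are due to Ma et al. [5] and Ye et al. [6]. Assuming that $\Sigma$ is finite and the conditional densities are log-concave, Ye and Yao [1] proved that

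$$
\mathcal I_n=\mathbb E\,I(W_n\mid\boldsymbol\eta_n)
$$

tends to $d$ if and only if it is finite for some $n$. They also gave a model in which three summands suffice and one does not. Their theorem does not locate the first finite level.

Three summands no longer suffice in general, because the conditional covariances can be nearly singular. The Cramér–Rao inequality gives

$$
\mathcal I_n\ \ge\ \mathcal G_n:=\mathbb E\operatorname{tr}\bigl(\operatorname{Cov}(W_n\mid\boldsymbol\eta_n)^{-1}\bigr),
\tag{1.2}
$$

with equality for conditionally Gaussian summands. The natural sharpening of the criterion in [1] would say that, from the third level on, $\mathcal I_n$ is finite whenever $\mathcal G_n$ is.

We show that this is true on the line and false in every higher dimension, where it fails by exactly one summand. Let $n_{\rm F}$ and $n_{\rm G}$ be the first levels at which $\mathcal I_n$ and $\mathcal G_n$ are finite. Under the assumptions of [1], we prove

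$$
\begin{aligned}
n_{\rm G}\le n_{\rm F}&\le\max\{n_{\rm G},3\} &&\text{if } d=1,\\
n_{\rm G}\le n_{\rm F}&\le\max\{n_{\rm G}+1,3\} &&\text{if } d\ge2,
\end{aligned}
\tag{1.3}
$$

and that every pair allowed by (1.3) occurs.

The closest earlier estimates bound the Fisher information of three summands by the total variation norms of their densities; see [3, Proposition 4.1] and Bobkov's multivariate extension [4]. Applied to three disjoint blocks, such bounds give $n_{\rm F}\le3n_{\rm G}$. Eskenazis and Gavalakis [7] bound the Fisher matrix of a sum of Gaussian mixtures by the expected inverse of a random covariance matrix. Our Theorem 3.4 is an analogue for arbitrary log-concave summands, and the idea of combining a mixture representation with convexity comes from [3] and [7]. Brazitikos [8] recently obtained a dimension-free Fisher bound for a geometrically weighted series of i.i.d. isotropic log-concave vectors. Our constants depend on the dimension, and our difficulty is that the summands degenerate in different directions and at different scales.

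The example mixes small squares with randomly oriented thin rectangles along a lacunary sequence of scales. The upper bounds localize each summand to a Macbeath region [9], [10]. Such a region is much less likely to be thin in two directions than in one. A random-matrix argument then shows that deleting one direction from each of two independent summands seldom makes the covariance of the sum nearly singular.

Section II fixes notation and Section III states the results. Section IV constructs the example, Section V proves the upper bounds, and Section VI treats weak signals. The geometric and random-matrix arguments are in the appendices.

## II. Preliminaries and notation

### A. Basic notation

We write $|v|$ for the Euclidean norm of a vector and $|K|$ for the volume of a set. For a symmetric matrix $A$, we write $\lambda(A)$ for its smallest eigenvalue, $\|A\|$ for its operator norm, and $A|_L$ for the restriction of its quadratic form to a subspace $L$. The letter $c$ denotes a finite positive constant that may change between occurrences. Its dependence on parameters is stated in each argument.

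### B. Information functionals

If $X$ has density $f$, then $I(X)=4\int|\nabla\sqrt f|^2$ when $\sqrt f\in H^1(\mathbb R^d)$, and $I(X)=\infty$ otherwise. Finiteness is equivalent to $f$ having a weak gradient $\rho f$ with $\mathbb E|\rho(X)|^2<\infty$ [4]. In that case the Fisher matrix $\mathbf J(X)=\mathbb E\rho(X)\rho(X)^{\mathsf T}$ has trace $I(X)$ and satisfies

$$
v^{\mathsf T}\mathbf J(X)v=4\int(\partial_v\sqrt f)^2 .
$$

We use three standard facts. First, $\mathbf J(AX)=A^{-\mathsf T}\mathbf J(X)A^{-1}$ for invertible $A$. Second, adding an independent vector does not increase $I$. Third, $I(\langle u,X\rangle)\le I(X)$ for every unit vector $u$.

As in [1], $I(X\mid Y)$ and $\mathbf J(X\mid Y)$ denote functionals of the conditional law, so they are random.

### C. Log-concave models

A *log-concave model* is a pair $(\xi,\eta)$ such that the conditional law of $\xi$ has a log-concave density on $\mathbb R^d$ almost surely and $\Sigma$ is finite. With the notation (1.1), put $C_i=\operatorname{Cov}(X_i\mid\eta_i)$. These matrices are i.i.d. and positive definite, with $\mathbb EC_i=I_d$. Moreover,

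$$
\mathcal I_n=n\,\mathbb E\,I\Bigl(\sum_{i\le n}X_i\Bigm|\boldsymbol\eta_n\Bigr),
\qquad
\mathcal G_n=n\,\mathbb E\operatorname{tr}\Bigl(\sum_{i\le n}C_i\Bigr)^{-1}\ge d,
$$

where the last inequality is Jensen's.

Finiteness of either quantity persists as $n$ increases and is unaffected by whitening. We define

$$
n_{\rm F}=\inf\{n:\mathcal I_n<\infty\},\qquad n_{\rm G}=\inf\{n:\mathcal G_n<\infty\},
$$

with $\inf\emptyset=\infty$.

## III. Main results

### A. The planar obstruction

**Theorem 3.1 (Failure of the covariance criterion at any prescribed level).** Let $d\ge2$ and $n\ge3$. There is a log-concave model in which every conditional law is uniform on a centered rectangular box with sides at most one, and

$$
\mathcal G_n<\infty,\qquad \mathcal I_n=\infty .
$$

In this model, $\operatorname{tr}(\operatorname{Cov}(W_n\mid\boldsymbol\eta_n)^{-1})$ even has a finite moment of order $1+\frac1{4n}$.

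The proof is given in Section IV.

### B. Matching upper bounds

The next two results show that the obstruction needs two dimensions and lasts for only one level.

**Theorem 3.2 (Reverse Cramér–Rao inequality on the line).** There is a universal constant $c$ such that every log-concave model with $d=1$ satisfies

$$
\mathcal G_n\le\mathcal I_n\le c\,\mathcal G_n,\qquad n\ge3 .
$$

**Theorem 3.3 (One additional summand).** Let $d\ge1$ and $n\ge2$. Every log-concave model in $\mathbb R^d$ satisfies

$$
\mathcal I_{n+1}\le c_{d,n}\,\mathcal G_n\log(2\mathcal G_n).
$$

Their proofs also give an unconditional inequality.

**Theorem 3.4 (Summands with arbitrary covariances).** Let $n\ge3$, and let $X_1,\dots,X_n$ be independent vectors with log-concave densities on $\mathbb R^d$ and covariance matrices $C_1,\dots,C_n$. If $U_1,\dots,U_n$ are independent and uniform on $(0,1)$, then

$$
\mathbf J\Bigl(\sum_{i=1}^nX_i\Bigr)\preceq c_d\,\mathbb E\Bigl(\sum_{i=1}^nU_i^2C_i\Bigr)^{-1},
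\tag{3.1}
$$

and the right-hand side is finite.

Theorems 3.2–3.4 are proved in Section V. We do not claim that the logarithm in Theorem 3.3 is necessary.

**Remark 3.1.** For three real summands with standard deviations $\sigma_1\ge\sigma_2\ge\sigma_3$, integrating successively in $U_1,U_2,U_3$ bounds (3.1) by

$$
\frac{c\,\bigl(1+\log(\sigma_2/\sigma_3)\bigr)}{\sigma_1\sigma_2}.
$$

For log-concave summands, the bound of [3, Proposition 4.1] has order $1/(\sigma_2\sigma_3)$.

**Remark 3.2.** Theorem 3.3 does not follow by averaging (3.1). Let $d\ge4$ and, before whitening, let $C_i=I_d-(1-\varepsilon_i)v_iv_i^{\mathsf T}$. Here $v_i$ is uniform on the sphere, $\varepsilon_i\in(0,1)$, and $\mathbb E\log(1/\varepsilon_i)=\infty$. Then $\lambda(C_1+C_2)\ge1-|\langle v_1,v_2\rangle|$, so $\mathcal G_2<\infty$. However,

$$
\mathbb E\operatorname{tr}\Bigl(\sum_{i\le3}U_i^2C_i\Bigr)^{-1}\ge\mathbb E\,(\varepsilon_1+U_2^2+U_3^2)^{-1}=\infty .
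$$

### C. The attainable levels

**Corollary 3.1 (Classification).** A pair in $(\mathbb N\cup\{\infty\})^2$ equals $(n_{\rm G},n_{\rm F})$ for some log-concave model in $\mathbb R^d$ if and only if it satisfies (1.3).

*Proof.* Necessity follows from (1.2) and Theorems 3.2 and 3.3.

For sufficiency on the line, take $\xi=\sigma Z$ and $\eta=\sigma\in(0,1]$, with $Z$ independent of $\sigma$. Comparing $\sum\sigma_i^2$ with $\max\sigma_i^2$ shows that

$$
\mathcal G_k<\infty\iff\int_0^1\mathbb P(\sigma\le s)^k s^{-3}\,ds<\infty .
$$

Thus $\sigma\equiv1$ gives $n_{\rm G}=1$. For $n\ge2$, the law $\mathbb P(\sigma\le s)=s^{2/(n-1)}$ gives $n_{\rm G}=n$. The law $\mathbb P(\sigma\le s)=1/\log(e/s)$ gives $n_{\rm G}=\infty$. A Gaussian $Z$ therefore realizes all diagonal pairs.

A sum of two independent uniform variables has infinite Fisher information, since its density vanishes linearly at the endpoints. By Theorem 3.2, a uniform $Z$ realizes $(1,3)$ and $(2,3)$. Taking $\sigma\equiv1$ and letting $Z$ be a sum of two independent uniform variables gives $(1,2)$.

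Appending independent Gaussian coordinates carries these examples to every dimension. For $d\ge2$ and $n\ge3$, the model of Theorem 3.1 has $n_{\rm G}\le n<n_{\rm F}$. By (1.3), its pair is $(n,n+1)$. ∎

## IV. Proof of the planar obstruction

Constants in this section depend only on $n$. It suffices to treat $d=2$, since independent uniform coordinates can be appended without affecting the argument. We work before whitening.

### A. Construction

Put $m_1=(2n)^{-4}$, and for $k\ge1$ let

$$
m_{k+1}=m_k^2,\qquad w_k=m_k^{\,n-3/4},\qquad s_k=m_k^{\,n-1/4}.
$$

Then $w_1>s_1>w_2>s_2>\cdots$ and $\sum_{j\ge k}m_j\le2m_k$. Since $n\ge3$,

$$
s_{k-1}=m_k^{\,n/2-1/8}\le m_k,\qquad k\ge2. \tag{4.1}
$$

The state $\eta$ specifies a centered rectangle, and $\xi$ is uniform on it. For each $k\ge1$, the rectangle is

- with probability $m_k$, a *needle* with sides $1$ and $w_k$, rotated by an independent uniform angle;
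- with probability $m_k^2$, an axis-parallel square of side $s_k$.

With the remaining probability it is a unit square.

### B. Integrability of the inverse covariance

Let $A=12\sum_{i\le n}\operatorname{Cov}(\xi_i\mid\eta_i)$. Let $F(t)$ be the probability of a square of side at most $t$, and let $N(t)$ be the probability of a needle of width at most $t$.

Suppose that $u^{\mathsf T}Au\le t^2<1$ for a unit vector $u$. Then every square has side at most $t$. Every needle has width at most $t$, and its long axis $e$ satisfies $|\langle e,u\rangle|\le t$. Hence each further needle is within angle $\pi t$ of the first, which has probability at most $2t$. Consequently,

$$
\mathbb P(\lambda(A)\le t^2)\le F(t)^n+\sum_{j=1}^n\binom nj F(t)^{n-j}N(t)^j(2t)^{j-1}. \tag{4.2}
$$

Let $k\ge2$. For $w_k\le t<s_{k-1}$, we have $F(t)\le2m_k^2$ and $N(t)\le2m_k$. By (4.1), also $tN(t)\le2m_k^2$, so (4.2) is at most $c\,m_k^{2n-1}$. For $s_k\le t<w_k$, both $F(t)$ and $N(t)$ are at most $2m_k^2$, so (4.2) is at most $c\,m_k^{2n}$.

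These intervals cover $(0,s_1)$. With $p=1+\frac1{4n}$, we obtain

$$
\begin{aligned}
\mathbb E\lambda(A)^{-p}
&=2p\int_0^\infty\mathbb P(\lambda(A)\le t^2)\,t^{-2p-1}dt\\
&\le c+c\sum_{k\ge2}\bigl(m_k^{2n-1}w_k^{-2p}+m_k^{2n}s_k^{-2p}\bigr)\\
&=c+c\sum_{k\ge2}\bigl(m_k^{3/(8n)}+m_k^{1/(8n)}\bigr)<\infty .
\end{aligned}
$$

### C. Divergence of the Fisher information

Let $\mathcal E_k$ be the event that the first rectangle is a needle of width $w_k$ and the other $n-1$ are squares of side $s_k$. These events are disjoint, and

$$
\mathbb P(\mathcal E_k)=m_k^{2n-1}=w_ks_k .
$$

Fix states in $\mathcal E_k$ and project $\sum\xi_i$ on the short axis of the needle. The result is a uniform variable on $[-w_k/2,w_k/2]$ plus an independent variable bounded by $r=ns_k<w_k/2$. Its density $g$ equals $1/w_k$ on $|x|<w_k/2-r$ and vanishes on $x>w_k/2+r$.

Thus $\sqrt g$ falls by $w_k^{-1/2}$ over an interval of length $2r$. By the Cauchy–Schwarz inequality,

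$$
I\Bigl(\sum_{i\le n}\xi_i\Bigm|\boldsymbol\eta_n\Bigr)\ge I(g)\ge\frac{4}{2r\,w_k}=\frac2{n\,w_ks_k}
\qquad\text{on }\mathcal E_k .
$$

Each $\mathcal E_k$ contributes at least $2/n$ to the expectation. Hence $\mathcal I_n=\infty$, and Theorem 3.1 follows. ∎

## V. Proofs of the upper bounds

### A. Fisher information under side information

The following lemma combines the matrix Stam inequality [11] with convexity of the Fisher matrix [7].

**Lemma 5.1.** Let $(X_i,Y_i)$, $i\le n$, be independent pairs with $\mathbf J(X_i\mid Y_i)\preceq T_i^{-1}$, where $T_i\succ0$ is a function of $Y_i$. Put $T=\sum T_i$. If $\mathbb E\operatorname{tr}T^{-1}<\infty$, then $S=\sum X_i$ has finite Fisher information and $\mathbf J(S)\preceq\mathbb E\,T^{-1}$.

*Proof.* Fix $\theta\in\mathbb R^d$ and put $\theta_i=T_iT^{-1}\theta$, so that $\sum\theta_i=\theta$. Let $\rho_i$ be the score of $X_i$ given $Y_i$, and put $N=\sum\langle\theta_i,\rho_i\rangle$. Given all the $Y_i$, the scores are independent and centered. Therefore

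$$
\mathbb EN^2\le\mathbb E\sum_i\theta_i^{\mathsf T}T_i^{-1}\theta_i=\mathbb E\,\theta^{\mathsf T}T^{-1}\theta .
$$

Conditional integration by parts gives $\mathbb E\,\partial_\theta g(S)=-\mathbb E[g(S)N]$ for $g\in C_c^\infty$. So $\mathbb E[N\mid S]$ is the score of $S$ in direction $\theta$, and Jensen's inequality completes the proof. ∎

**Proposition 5.1 (Localization of a log-concave law).** Let $X$ have a log-concave density on $\mathbb R^d$ and covariance $C$. On an enlarged probability space there are a random element $Y$ and functions $U,\widetilde U>0$ and $a\in\mathbb R^d$ of $Y$ such that:

1. $U$ is uniform on $(0,1)$, and $\mathbb P(\widetilde U\le s)\le s^{3/2}$ for all $s>0$;
2. $C'=C-aa^{\mathsf T}$ is positive semidefinite;
3. $\mathbf J(X\mid Y)\preceq c_d\,(U^2C+\widetilde U^2C')^{-1}$.

The construction depends measurably on the density.

*Proof.* See Appendix A. ∎

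In a log-concave model, apply the proposition independently to the conditional law of each $X_i$. This produces i.i.d. tuples $(\eta_i,U_i,\widetilde U_i,C_i')$. Since $U_i$ is uniform given $\eta_i$, the sequence $(U_i)$ is independent of the states. Applying Lemma 5.1 conditionally and averaging gives, for every $m$,

$$
\mathcal I_m\le c_d\,m\,\mathbb E\operatorname{tr}\Bigl(\sum_{i\le m}\bigl(U_i^2C_i+\widetilde U_i^2C_i'\bigr)\Bigr)^{-1}. \tag{5.1}
$$

### B. Proofs of Theorems 3.4 and 3.2

Theorem 3.4 follows from Proposition 5.1 and Lemma 5.1 by dropping the terms $\widetilde U_i^2C_i'$. Its right-hand side is finite because $\mathbb E(U_1^2+U_2^2+U_3^2)^{-1}<\infty$.

For Theorem 3.2, put $L(s)=\mathbb Ee^{-sC_1}$. Then $\mathcal G_n=n\int_0^\infty L(s)^n ds$. By (5.1) and Minkowski's integral inequality in $L^n(0,\infty)$,

$$
\begin{aligned}
\mathcal I_n
&\le c\,n\int_0^\infty\Bigl(\int_0^1L(u^2s)\,du\Bigr)^nds\\
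&\le c\Bigl(\int_0^1u^{-2/n}du\Bigr)^n\mathcal G_n
=c\Bigl(\frac n{n-2}\Bigr)^n\mathcal G_n\le27c\,\mathcal G_n ,
\end{aligned}
$$

where $c$ is universal. ∎

### C. Deleting two directions

**Proposition 5.2.** Let $n\ge2$ and $\Gamma\ge1$. Let $(C_i,C_i')$ be i.i.d. pairs of $d\times d$ matrices with $C_i'=C_i-a_ia_i^{\mathsf T}\succeq0$ and $\mathbb E\operatorname{tr}C_1\le d$. Suppose that

$$
\mathbb P\bigl(\lambda(C_1+\dots+C_n)\le t\bigr)\le\Gamma t,\qquad t>0. \tag{5.2}
$$

Then, with $\kappa=1/(6d(n+1))$,

$$
\mathbb P\bigl(\lambda(C_1'+C_2'+C_3+\dots+C_{n+1})\le t\bigr)\le c_{d,n}\Gamma t^\kappa,\qquad 0<t\le1 .
$$

*Proof.* See Appendix B. ∎

### D. Proof of Theorem 3.3

Constants here depend only on $d$ and $n$. We may assume that $\Gamma=\mathcal G_n$ is finite. Then $\Gamma\ge1$, and Markov's inequality gives (5.2).

We use the Loomis–Whitney inequality for product measures [12]. It states that, for events $E_1,\dots,E_{n+1}$ determined by $n+1$ independent variables, with $E_j$ not depending on the $j$th variable,

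$$
\mathbb P\Bigl(\bigcap_jE_j\Bigr)\le\prod_j\mathbb P(E_j)^{1/n}.
$$

Removing a positive semidefinite summand cannot increase the smallest eigenvalue. Hence

$$
\mathbb P\bigl(\lambda(C_1+\dots+C_{n+1})\le t\bigr)\le(\Gamma t)^{1+1/n}. \tag{5.3}
$$

By (5.1), it suffices to bound $\mathbb E\Lambda^{-1}$, where

$$
\Lambda=\lambda\Bigl(\sum_{i\le n+1}\bigl(U_i^2C_i+\widetilde U_i^2C_i'\bigr)\Bigr).
$$

*A first tail bound.* Let $U_{(1)}\le U_{(2)}$ be the two smallest of $U_1,\dots,U_{n+1}$, and put $\beta=1/(4n)$. Drop the terms $\widetilde U_i^2C_i'$. We may either bound all weights below by $U_{(1)}^2$ and use (5.3), or discard the summand with the smallest weight and use (5.2). This gives

$$
\begin{aligned}
\mathbb P(\Lambda\le t\mid U_1,\dots,U_{n+1})
&\le\min\Bigl\{\bigl(\Gamma t/U_{(1)}^2\bigr)^{1+1/n},\ \Gamma t/U_{(2)}^2\Bigr\}\\
&\le(\Gamma t)^{1+\beta}\,U_{(1)}^{-1/2-2\beta}\,U_{(2)}^{-3/2}.
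\end{aligned}
$$

The second line is the geometric mean with weights $1/4$ and $3/4$. The pair $(U_{(1)},U_{(2)})$ has a bounded density, and $1/2+2\beta<1$. Integration therefore yields

$$
\mathbb P(\Lambda\le t,\ U_{(2)}>r)\le c\,(\Gamma t)^{1+\beta}r^{-2\beta},\qquad r>0. \tag{5.4}
$$

Since $\mathbb P(U_{(2)}\le r)\le cr^2$, the choice $r=\sqrt{\Gamma t}$ gives

$$
\mathbb P(\Lambda\le t)\le c\,\Gamma t. \tag{5.5}
$$

This alone leaves a logarithmically divergent integral.

*A gain in the exponent.* Let $0<t\le1$, and put

$$
\varepsilon=\kappa/16,\qquad r=t^{1/2-\varepsilon},\qquad b=t^{3/8}.
$$

The right-hand side of (5.4) is then at most $c\,\Gamma^2t^{1+2\beta\varepsilon}$. By symmetry, it remains to bound the probability of $\{\Lambda\le t,\ U_1\le r,\ U_2\le r\}$. We distinguish three cases.

1. Some $j\ge3$ has $U_j\le b$. This contributes at most $nr^2b=n\,t^{11/8-2\varepsilon}$.

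2. Either $\widetilde U_1\le b$ or $\widetilde U_2\le b$. Since $\widetilde U_1$ is independent of $U_2$, and $\widetilde U_2$ of $U_1$, this contributes at most $2rb^{3/2}=2t^{17/16-\varepsilon}$.

3. Otherwise the matrix defining $\Lambda$ dominates $b^2(C_1'+C_2'+C_3+\dots+C_{n+1})$, so
$$\lambda(C_1'+C_2'+C_3+\dots+C_{n+1})\le t^{1/4}.$$
Conditioning on $U_1\le r$ does not change the law of $C_1$. We may thus apply Proposition 5.2 to the law of $(C_1,C_1')$ given $U_1\le r$. This case contributes at most $r^2\cdot c\,\Gamma t^{\kappa/4}=c\,\Gamma t^{1+\kappa/8}$.

All these exponents exceed one. Hence $\mathbb P(\Lambda\le t)\le c\,\Gamma^2t^{1+\gamma}$ for $t\le1$, with $\gamma=\gamma(d,n)>0$. Together with (5.5), this gives

$$
\mathbb E\Lambda^{-1}=\int_0^\infty\mathbb P(\Lambda\le t)\frac{dt}{t^2}
\le1+c\int_0^1\min\{\Gamma,\Gamma^2t^\gamma\}\frac{dt}t
\le c\,\Gamma\log(2\Gamma).\qquad\blacksquare
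$$

## VI. Information-theoretic consequences for weak signals

Let $\Theta\in\mathbb R^d$ be a centered input with finite support and identity covariance, independent of the noise and the states. Consider the mutual information

$$
R_n(\rho)=I\bigl(\Theta;\sqrt\rho\,\Theta+W_n\mid\boldsymbol\eta_n\bigr).
$$

Let $R_n^*(\rho)$ be the same quantity for conditionally Gaussian noise with the same conditional covariance as $W_n$.

**Corollary 6.1 (Low-SNR slopes).** In every log-concave model and for every $n\ge3$,

$$
\lim_{\rho\downarrow0}\frac{R_n(\rho)}\rho=\frac{\mathcal I_n}2,\qquad
\lim_{\rho\downarrow0}\frac{R_n^*(\rho)}\rho=\frac{\mathcal G_n}2,
$$

with infinite values allowed. For $d=1$ the two slopes are within a universal factor. For every $d\ge2$ and $n\ge3$, there is a model in which the first is infinite and the second is finite.

*Proof.* The weak-perturbation lemma of [1, Sec. V] gives, for such an input and any noise with $\mathbb E I(X\mid V)<\infty$,

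$$
I(\Theta;\sqrt\rho\,\Theta+X\mid V)=\tfrac\rho2\,\mathbb E I(X\mid V)+o(\rho).
$$

This proves the first limit when $\mathcal I_n<\infty$. If $\mathcal I_n=\infty$, we still have $I(W_n\mid\boldsymbol\eta_n)<\infty$ almost surely, by Theorem 3.4. Apply the expansion for each fixed value of the states and use Fatou's lemma. The second limit is the Gaussian case of the first. The remaining claims follow from Theorems 3.2 and 3.1. ∎

## Appendix A. Localization in Macbeath regions

Constants in this appendix depend only on $d$. Let $K\subset\mathbb R^d$ be nonempty, open, bounded, and convex. For $x\in K$, the centered Macbeath region is

$$
M(x)=(K-x)\cap(x-K).
$$

Let $\|\cdot\|_x$ be the norm with open unit ball $M(x)$. We need the classical inclusions

$$
\|x-y\|_y<\varepsilon<1\quad\Longrightarrow\quad(1-\varepsilon)M(y)\subset M(x)\subset(1+\varepsilon)M(y). \tag{A.1}
$$

To check them, write $x=y+\varepsilon w$ with $w\in M(y)$, and use convexity in the identities

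$$
x\pm(1-\varepsilon)v=\varepsilon(y+w)+(1-\varepsilon)(y\pm v),\qquad
y\pm\frac v{1+\varepsilon}=\frac{(x\pm v)+\varepsilon(y-w)}{1+\varepsilon}.
$$

### A. A partition of unity

The next construction is a continuous version of the partition of unity for slowly varying metrics [15, Sec. 1.4].

**Lemma A.1.** If $X$ is uniform on $K$, there is a random point $Y_0\in K$ such that

$$
M(X)\subset\tfrac32M(Y_0),\qquad v^{\mathsf T}\mathbf J(X\mid Y_0)\,v\le c\,\|v\|_{Y_0}^2\quad\text{for all }v .
$$

*Proof.* Put

$$
\phi(x,y)=|M(y)|^{-1/2}\bigl(\tfrac12-\|x-y\|_y\bigr)_+,\qquad Z(x)=\int_K\phi(x,y)^2\,dy .
$$

If $\phi(x,y)>0$, then (A.1) gives $\frac12M(y)\subset M(x)\subset\frac32M(y)$. In particular $y\in x+M(x)$, and the two regions have comparable volumes and norms. It follows that $Z\le c$, that $Z$ is locally Lipschitz in $K$, and that $|\partial_vZ(x)|\le c\|v\|_x$ almost everywhere.

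If $\|y-x\|_x<1/5$, then (A.1) with $x$ and $y$ exchanged gives $\|x-y\|_y<1/4$ and $|M(y)|\le(6/5)^d|M(x)|$. Integrating over these $y$ gives $Z\ge6^{-d}/16$.

Given $X=x$, draw $Y_0$ from the density $\phi(x,\cdot)^2/Z(x)$. The required inclusion then holds. Given $Y_0=y$, the density of $X$ is proportional to $g^2$, where $g=\phi(\cdot,y)/\sqrt Z$. The function $g$ is Lipschitz and compactly supported in $y+M(y)$. The preceding bounds give

$$
\int g^2\ge1/c,\qquad|\partial_vg|\le c\,|M(y)|^{-1/2}\|v\|_y .
$$

Hence $4\int(\partial_vg)^2\big/\int g^2\le c\|v\|_y^2$. ∎

### B. The two shortest axes

Let $E(x)$ be the John ellipsoid of $\overline{M(x)}$, so that $E(x)\subset\overline{M(x)}\subset\sqrt d\,E(x)$. Let $\tau_1(x)\le\dots\le\tau_d(x)$ be its semi-axes. The second estimate below is related to the bounds of Bárány and Larman [10] on the part of a convex body covered by small caps.

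**Lemma A.2.** If $K$ lies in a ball of radius $R$, then for all $s>0$,

$$
|\{\tau_1\le s\}|\le cR^{d-1}s,\qquad\text{and, if }d\ge2,\qquad|\{\tau_2\le s\}|\le cR^{d-3/2}s^{3/2}.
$$

*Proof.* Let $r(x)$ be the distance from $x$ to $\partial K$. The coarea formula and monotonicity of surface area for convex sets give

$$
|\{x\in K:r(x)\le\delta\}|\le cR^{d-1}\delta. \tag{A.2}
$$

Since $M(x)$ contains the centered open ball of radius $r(x)$, we have $r\le\sqrt d\,\tau_1$. This proves the first bound.

*Reduction to the plane.* Suppose that $\tau_2(x)\le s$, and let $P$ be the orthogonal projection onto the span of the two shortest axes. Then $|Pv|\le\sqrt d\,s$ on $M(x)$. By the Cauchy–Binet formula, there is a coordinate plane $\Pi$ on which the two singular values of $P$ have product at least $1/d$. Both are at most one, so both are at least $1/d$. Hence $|v|\le d^{3/2}s$ on $M(x)\cap\Pi$.

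The set $M(x)\cap\Pi$ is the Macbeath region of the section $K\cap(x+\Pi)$ at $x$. By Fubini's theorem, it suffices to prove for planar $K$ that

$$
\mathcal S=\{x\in K:|v|\le s\text{ for all }v\in M(x)\}
\quad\text{satisfies}\quad|\mathcal S|\le cR^{1/2}s^{3/2}. \tag{A.3}
$$

*The planar estimate.* Let $x\in\mathcal S$ with $r=r(x)\ge\delta>0$. Choose coordinates so that $x=0$ and a nearest boundary point is $y=(0,r)$. Then $K$ lies below the horizontal line through $y$. Since $x\in\mathcal S$, after a reflection there is a boundary point $z=(\ell,0)$ with $r\le\ell\le s$.

Let $\nu=(\sin\alpha,\cos\alpha)$ be an outer normal at $z$. The open disc of radius $r$ lies in $K$, so $\ell\sin\alpha\ge r$. Thus we may take $\delta/s\le\alpha<\pi$.

For $0<\varphi<\delta/s\le1$, put $u=(\sin\varphi,\cos\varphi)$, and let $p=(p_1,p_2)$ maximize $\langle\cdot,u\rangle$ on $\overline K$. From $\langle p-y,u\rangle\ge0$ and $p_2\le r$, we get $p_1\ge0$. Next,

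$$
p_2\sin(\alpha-\varphi)=\sin\alpha\,\langle p-z,u\rangle-\sin\varphi\,\langle p-z,\nu\rangle\ge0,
$$

so $0\le p_2\le r$. Finally, $\langle p-z,\nu\rangle\le0$ gives $(p_1-\ell)\sin\alpha\le r\le\ell\sin\alpha$, so $p_1\le2\ell$. Therefore $|p-x|\le3s$.

We have shown that $x$ is within $3s$ of the support point of $K$ for a set of directions of angular measure at least $\delta/s$. The support point is unique for almost every direction. Integrating over $x$ and over directions gives

$$
\frac\delta s\,|\mathcal S\cap\{r\ge\delta\}|\le2\pi\cdot9\pi s^2 .
$$

With (A.2), this yields $|\mathcal S|\le c(R\delta+s^3/\delta)$. The choice $\delta=s^{3/2}R^{-1/2}$ proves (A.3). ∎

### C. Proof of Proposition 5.1

First let $X$ be centered with $C=I_d$. There is a constant $b$, depending only on $d$, such that every centered log-concave density with identity covariance satisfies $f(x)\le e^{b-|x|/b}$; see [13, Theorem 2].

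Given $X$, draw $H$ uniformly from $(0,f(X))$. Then $(X,H)$ has density one under the graph of $f$. Given $H=h$, the vector $X$ is uniform on the open convex set $K_h=\operatorname{int}\{f>h\}$. This set lies in a ball of radius $R_h=b(b-\log h)$, where $0<h<e^b$.

Apply Lemma A.1 in $K_H$ to obtain $Y_0$. Since $E(X)\subset\frac32\sqrt d\,E(Y_0)$, we have $\tau_j(X)\le\frac32\sqrt d\,\tau_j(Y_0)$ for all $j$. Every positive power of $R_h$ is integrable on $(0,e^b)$. Integrating Lemma A.2 in $h$ therefore gives a constant $c_0$ with

$$
\mathbb P(\tau_1(Y_0)\le s)\le c_0s,\qquad\mathbb P(\tau_2(Y_0)\le s)\le(c_0s)^{3/2}.
$$

Let $F$ be the distribution function of $\tau_1=\tau_1(Y_0)$, and let $\zeta$ be an independent uniform variable. Then

$$
U=(1-\zeta)F(\tau_1-)+\zeta F(\tau_1)
$$

is uniform on $(0,1)$, and $U\le c_0\tau_1$. Put $\widetilde U=c_0\tau_2(Y_0)$ if $d\ge2$, and $\widetilde U=1$ if $d=1$. Let $a$ be a unit vector along a shortest axis of $E(Y_0)$, and let $Y=(H,Y_0,\zeta)$.

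Write $E(Y_0)=\{v:v^{\mathsf T}Q^{-1}v\le1\}$. Lemma A.1 and the inclusion $E(Y_0)\subset\overline{M(Y_0)}$ give $\mathbf J(X\mid Y)\preceq cQ^{-1}$. Comparing eigenvalues along the axes gives

$$
U^2I_d+\widetilde U^2(I_d-aa^{\mathsf T})\preceq2c_0^2\,Q .
$$

This proves the proposition for $C=I_d$. In general, apply it to $C^{-1/2}(X-\mathbb EX)$ and replace $a$ by $C^{1/2}a$.

The kernels above are explicit, the John ellipsoid depends continuously on the body, and eigenvectors can be selected measurably. Hence the construction is measurable in $f$. ∎

## Appendix B. Proof of the two-direction proposition

### A. A redundant summand

The following lemma is a ridge leverage-score argument, of the kind used in matrix sampling [14].

**Lemma B.1.** Let $Q_1,\dots,Q_m\succeq0$ act on a nonzero Euclidean space of dimension at most $m$. Suppose that $\lambda(\sum Q_j)\le\varepsilon$, where $\varepsilon>0$. Then, for some $i$,

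$$
Q_i\preceq2m\Bigl(\varepsilon I+\sum_{j\ne i}Q_j\Bigr).
$$

*Proof.* Put $A=\varepsilon I+\sum Q_j$, and let $\lambda_k$ be the eigenvalues of $\sum Q_j$. Then

$$
\sum_j\operatorname{tr}(A^{-1}Q_j)=\sum_k\frac{\lambda_k}{\lambda_k+\varepsilon}\le m-\frac12 .
$$

So some $i$ has $\operatorname{tr}(A^{-1}Q_i)\le1-\frac1{2m}$, and hence $Q_i\preceq(1-\frac1{2m})A$. It follows that $Q_i\preceq A\preceq2m(A-Q_i)$. ∎

### B. Proof of Proposition 5.2

Constants depend only on $d$ and $n$. Write $t=\delta^6$. By enlarging the final constant, we may assume that $32d\delta^2\le1$. Put

$$
B=C_3+\dots+C_{n+1},\qquad p=\mathbb P\bigl(\lambda(C_1'+C_2'+B)\le\delta^6\bigr).
$$

*Step 1: a nearly null direction independent of $C_2'$.* Let $u$ be a measurably chosen unit eigenvector of $C_1'+B$ for its smallest eigenvalue. Define

$$
\mathcal A=\{u^{\mathsf T}Bu\le\delta^6,\ \|B\|\le n/\delta\},\qquad
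p_1=\mathbb P\bigl(\mathcal A,\ u^{\mathsf T}C_2'u\le8\delta^4\bigr).
$$

We claim that

$$
p\le p_1+c\,\Gamma\delta. \tag{B.1}
$$

By (5.2) and Markov's inequality, outside an event of probability at most $c\,\Gamma\delta$ we have $\lambda(C_1+B)>\delta$ and $\|C_i\|\le1/\delta$ for all $i\le n+1$. Rank-one interlacing then shows that $C_1'+B\succeq\delta I$ on $u^\perp$.

Suppose also that a unit vector $v$ satisfies $v^{\mathsf T}(C_1'+C_2'+B)v\le\delta^6$. Then $\mathcal A$ holds, by the choice of $u$. Write $v=\alpha u+z$ with $z\perp u$. We get $|z|^2\le\delta^5$, so $\alpha^2\ge1/2$, and

$$
\alpha^2u^{\mathsf T}C_2'u\le2v^{\mathsf T}C_2'v+2z^{\mathsf T}C_2'z\le2\delta^6+2\delta^4\le4\delta^4 .
$$

This proves (B.1). We may assume from now on that $p_1>0$.

*Step 2: a deterministic subspace.* Let $D_1,\dots,D_d$ be independent copies of $C_2'$, independent of $(C_1',B)$. By Jensen's inequality, with probability at least $p_1^d$, the event $\mathcal A$ holds and $u^{\mathsf T}D_ku\le8\delta^4$ for all $k$. Put

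$$
\varepsilon=8d\delta^4,\qquad A=\varepsilon I_d+D_1+\dots+D_{d-1},\qquad q=p_1^d/d .
$$

Lemma B.1 and symmetry among the $D_k$ give

$$
\mathbb P\bigl(\mathcal A,\ u^{\mathsf T}Au\le2\varepsilon,\ D_d\preceq2dA\bigr)\ge q .
$$

The objects $A$, $D_d$, and $(C_1',B)$ are independent. Conditioning on $A$ therefore yields a deterministic $A_0\succ0$ with

$$
\mathbb P(\mathcal A,\ u^{\mathsf T}A_0u\le2\varepsilon)\ge q,\qquad\mathbb P(C_1'\preceq2dA_0)\ge q .
$$

Let $L$ be the span of the eigenvectors of $A_0$ with eigenvalues at most $\delta^2$. On the first event, write $u=u_L+z$ with $u_L\in L$ and $z\perp L$. Then $|z|^2\le16d\delta^2\le1/2$, so $L\ne\{0\}$ and $|u_L|^2\ge1/2$. Moreover,

$$
u_L^{\mathsf T}Bu_L\le2\delta^6+2(n/\delta)|z|^2\le c\delta .
$$

Consequently, for a constant $c_1$,

$$
\mathbb P\bigl(\lambda(B|_L)\le c_1\delta\bigr)\ge q, \tag{B.2}
$$

$$
\mathbb P\bigl(C_1'|_L\preceq2d\delta^2I\bigr)\ge q. \tag{B.3}
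$$

We show that $q^{n+1}\le c\,\Gamma\delta$, using (B.2) when $L$ has small dimension and (B.3) otherwise.

*Step 3: the case $\dim L\le n-1$.* Put $m=n-1$, $Q_j=C_j|_L$, and $A'=Q_1+\dots+Q_{m-1}$, with $A'=0$ if $m=1$. The sum $Q_1+\dots+Q_m$ has the law of $B|_L$. By (B.2), Lemma B.1, and symmetry, with probability at least $q/m$,

$$
\lambda(A')\le c_1\delta\qquad\text{and}\qquad Q_m\preceq2m(c_1\delta I+A').
$$

Condition on $A'$ and apply the Cauchy–Schwarz inequality. With probability at least $(q/m)^2$, these relations hold together with the same bound for $Q_{m+1}$. Evaluating at an eigenvector of $A'$ for its smallest eigenvalue then gives

$$
\lambda(C_1+\dots+C_n)\le(1+8m)c_1\delta .
$$

By (5.2), $q^{n+1}\le q^2\le c\,\Gamma\delta$.

*Step 4: the case $\dim L\ge n$.* Choose each $a_i$ as the same measurable function of $(C_i,C_i')$. Call $i$ *good* if

$$
C_i'|_L\preceq2d\delta^2I\qquad\text{and}\qquad|a_i|^2\le2d/q .
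$$

Since $|a_i|^2\le\operatorname{tr}C_i$, (B.3) and Markov's inequality show that $i$ is good with probability at least $q/2$. Condition on $1,\dots,n$ all being good. The vectors $a_1,\dots,a_n$ remain i.i.d.

Given $a_1,\dots,a_{n-2}$, choose a plane $\Pi\subset L$ orthogonal to them. Partition $\Pi$ into $N=\lceil1/\delta\rceil$ double sectors of angle $\pi/N$, assigning the origin to one of them. The projections of $a_{n-1}$ and $a_n$ onto $\Pi$ are conditionally i.i.d. They therefore fall in the same sector with probability at least $1/N$.

In that case, let $v\in\Pi$ be a unit vector orthogonal to a line of this sector. Then

$$
\sum_{i\le n}v^{\mathsf T}C_iv
=\sum_{i\le n}v^{\mathsf T}C_i'v+\langle a_{n-1},v\rangle^2+\langle a_n,v\rangle^2
\le2dn\delta^2+\frac{4d}q\Bigl(\frac\pi N\Bigr)^2\le\frac{c\,\delta^2}q .
$$

Now (5.2) gives $(q/2)^n/N\le c\,\Gamma\delta^2/q$, and so $q^{n+1}\le c\,\Gamma\delta$.

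*Conclusion.* In both cases, since $\Gamma\ge1$,

$$
p_1=(dq)^{1/d}\le c\,\Gamma\delta^{1/(d(n+1))}.
$$

Together with (B.1) and $t=\delta^6$, this proves the proposition. ∎

## References

[1] T. Ye and L.-Q. Yao, "Conditional Fisher-information central limit theorems under log-concavity with information-theoretic consequences," arXiv:2609.07150, 2026.

[2] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probab. Theory Related Fields*, vol. 129, 2004.

[3] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Fisher information and the central limit theorem," *Probab. Theory Related Fields*, vol. 159, 2014. Numbering follows arXiv:1204.6650.

[4] S. G. Bobkov, "Upper bounds for Fisher information," *Electron. J. Probab.*, vol. 27, 2022.

[5] Z.-M. Ma, L.-Q. Yao, S. Yuan, and H.-Z. Zhang, "Entropic conditional central limit theorem and Hadamard compression," *Ann. Appl. Probab.*, vol. 36, 2026.

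[6] T. Ye, L.-Q. Yao, S. Yuan, and G. Wang, "A finite-entropy criterion for the entropic conditional central limit theorem," arXiv:2608.30579, 2026.

[7] A. Eskenazis and L. Gavalakis, "On the entropy and information of Gaussian mixtures," *Mathematika*, vol. 70, 2024.

[8] S. Brazitikos, "A quantitative reverse Hargé inequality and applications in convex geometry," arXiv:2612.43060.

[9] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, vol. 56, 1952.

[10] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[11] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[12] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[13] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, vol. 44, 2016.

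[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
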